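\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\algname}[1]{{\sf #1}}

\begin{document}
\title{\textbf{Hard Thresholds with Error Compensation Are Nearly Bit-Optimal for High-Dimensional Max-Norm Smooth $\ell_1$-Regularized Convex Problems}}
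\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hard-threshold sparsifier is the main example of an absolute compressor, and it is combined with error compensation to save communication. Its theory \cite{sahu,danilova} bounds only the number of iterations, although one iteration may transmit anything from $0$ to $d$ coordinates. We bound the total communication and compare it with that of arbitrary protocols. Suppose that $n$ workers hold convex functions that are $L_\infty$-smooth in the max-norm, and that the objective is their mean plus an $\ell_1$ penalty. Let a minimizer have Euclidean norm at most $R$, and let the local gradients there have average $\ell_1$-norm at most $\zeta$. For small $\eps$, error-compensated dual averaging with one fixed threshold reaches accuracy $\eps$ after the average worker has sent $\cO(N)$ coordinates, where $N=\zeta\sqrt{L_\infty}R^2/\eps^{3/2}$, whatever the dimension. This holds in expectation with stochastic gradients too, at the iteration complexity of uncompressed \algname{SGD}. For $n\ge2$, small $\eps$, $d\ge N^2$, exact gradients and a worst-case penalty weight, we prove matching lower bounds. Up to factors polylogarithmic in $nd$, the bit complexity is $nN$ for deterministic protocols and $\min\{\sqrt n N,\zeta^2R^2/\eps^2\}$ for randomized ones. The bound $\sqrt nN$ is attained by subsampling the thresholded messages.
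\end{abstract}

\section{Introduction}
When a large model is trained on many machines, exchanging gradients can take longer than computing them. A common remedy is to send a few coordinates and keep the rest for later, which is known as \emph{error compensation} \cite{seide,stich}. The coordinates are usually chosen by TopK or by a fixed threshold \cite{strom}. For TopK and other contractive compressors, the standard guarantees \cite{stich,gorbunov,ef21} lose a factor equal to the compression ratio. The resulting bounds on total communication are therefore proportional to the dimension $d$.

Sahu et al.\ \cite{sahu} argued that the right resource is the communication of the \emph{whole run}. They showed that the hard threshold spends such a budget optimally when the vectors to be compressed are fixed in advance. They described the real problem, in which these vectors depend on earlier compression, as intractable. Danilova and Gorbunov \cite{danilova} extended the convergence analysis of Error Compensated \algname{SGD} (\algname{EC-SGD}) with absolute compressors to arbitrary sampling and variance reduction. Both papers compare methods by transmitted bits in their experiments, but neither bounds this quantity. Related event-triggered methods are studied in \cite{lag,sparq}. This leaves two questions: \emph{how much does the hard threshold send, and can any other method send less?}

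Some dimension-free guarantees are known. If all gradients have $\ell_1$-norm at most $G$, unbiased sparsification needs $\cO(G^2R^2/\eps^2)$ coordinates \cite{wangni,mayekar}; see also \cite{acharya}. Shared random projections are efficient for unregularized problems whose Hessians are dominated by a matrix of small trace \cite{core}. On the negative side, the bounds of \cite{tsitsiklis,ghadiri} are stated in terms of $d$, and those of \cite{huang} concern restricted algorithms with a worst-case compressor. We are not aware of a previous class of problems on which the hard threshold was shown to be optimal among all protocols.

\subsection{Main Contributions}
All results concern convex, max-norm smooth problems with an $\ell_1$ penalty (Assumption~\ref{as:class}). The quantities $M$ and $N$, defined in \eqref{eq:MN}, do not involve $d$.
\begin{itemize}
\item[$\diamond$] \textbf{Total communication of the hard threshold.} With exact gradients, the average worker sends $\cO(N+M)$ coordinates during the entire run and the server broadcasts $\cO(M)$ (Theorem~\ref{thm:HT}). Gradient noise adds at most $\cO(nM)$ per worker. For $\ell_1$-bounded heterogeneity, this improves the dimension-free dependence on the accuracy from $\eps^{-2}$ to $\eps^{-3/2}$. Without a penalty, the bound for the workers holds for unmodified \algname{EC-SGD}.

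\item[$\diamond$] \textbf{Subsampled thresholds.} Forwarding a random fraction of the messages saves a further factor of $\sqrt n$, up to a logarithm, at the same iteration complexity (Theorem~\ref{thm:thin}).

\item[$\diamond$] \textbf{Matching lower bounds for all protocols.} For $n\ge2$, small $\eps$, large $d$ and a worst-case penalty weight, we determine the deterministic bit complexity up to logarithms. For $\ell_1$-bounded heterogeneity we determine the randomized one as well (Corollary~\ref{cor:main}). The lower bounds allow unlimited local computation, arbitrary encodings and free broadcast.
\end{itemize}

We use several known ideas. Dual averaging is from \cite{xiao}, and it was combined with error compensation in \cite{qian,gao}. The gap between $n$ and $\sqrt n$ is familiar from distributed counting \cite{yi,hyz,woodruff}. Our subsampling rule is in the spirit of \cite{hyz}; versions for adaptively chosen streams appear in \cite{xiong,cohen}. The randomized lower bound follows the information-complexity method of \cite{baryossef,braverman}, and the deterministic one uses the conditioning argument of \cite{raghavendra}. The new points are that a whole optimization run costs no more than one max-norm estimate of the mean gradient at the solution, and that this cost cannot be avoided on problems with a bounded solution.

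\subsection{Preliminaries}
\noindent\textbf{Problem.} Worker $i$ knows $f_i$, and everybody knows $\rho\ge0$. The task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{F(x)=f(x)+\rho\|x\|_1\Big\},\qquad f=\tfrac1n\sum_{i=1}^nf_i .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\cB_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Soft thresholding is $[\cS_t(u)]_j=\operatorname{sign}(u_j)(|u_j|-t)_+$.

\begin{assumption}\label{as:class}
Each $f_i$ is convex and differentiable, with $\cB_{f_i}(y,x)\le\frac{L_\infty}2\|y-x\|_\infty^2$ for all $x,y$. For a given $q\in[1,2]$, the function $F$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|_q^q\le\zeta^q$.
\end{assumption}

Let $F^*=F(x^*)$, and let $L\le L_\infty$ be a Euclidean smoothness constant of $f$. Max-norm smoothness is familiar from the analysis of sign-based methods \cite{balles}. For the logistic loss with feature vectors of $\ell_1$-norm at most $G$, one can take $L_\infty=G^2/4$, $q=1$ and $\zeta=G$ in any dimension. For $q=2$, $\zeta$ bounds the heterogeneity $\zeta_*$ used in \cite{danilova}. For an accuracy $\eps>0$ we set
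\begin{equation}\label{eq:MN}
M=\frac{L_\infty R^2}{\eps},\qquad N=\Big(\frac{\zeta\sqrt{L_\infty}R^2}{\eps^{3/2}}\Big)^q .
\end{equation}

\begin{assumption}\label{as:noise}
Given the past, the stochastic gradients $g_1^k,\dots,g_n^k$ are independent, with $\EE_k[g_i^k]=\nabla f_i(x^k)$ and $\EE_k\|g_i^k-\nabla f_i(x^k)\|^2\le\sigma^2$.
\end{assumption}

\noindent\textbf{Compression.} Counting bits requires finite precision, so we allow the transmitted values to be rounded.

\begin{definition}
A deterministic map $\cC:\R^d\to\R^d$ is a threshold compressor with level $\lambda>0$ if $[\cC(u)]_j=0$ when $|u_j|<\lambda$, and $|[\cC(u)]_j-u_j|\le\lambda/4$ otherwise.
\end{definition}

Every such map is an absolute compressor. One example is the hard-threshold sparsifier. Another is its \emph{rounded} version, which sends the nearest multiple of $\lambda/2$ for each retained coordinate.

\begin{algorithm}[t]
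\caption{Error-compensated dual averaging with a threshold compressor}\label{alg}
\begin{algorithmic}[1]
\Require stepsize $\gamma$, threshold compressor $\cC$ with level $\lambda$, number of iterations $K$
\State Set $\tau=\gamma\lambda$, $s^0=y^0=z^0=x^0=0$, and $e_i^0=0$ for all $i$
\For{$k=0,\dots,K-1$}
\State Worker $i$ sends the nonzero entries of $v_i^k=\gamma\,\cC(e_i^k/\gamma+g_i^k)$ and sets $e_i^{k+1}=e_i^k+\gamma g_i^k-v_i^k$
\State Server sets $s^{k+1}=s^k-\frac1n\sum_iv_i^k$ and $y^{k+1}=\cS_{\gamma(k+1)\rho}(s^{k+1})$
\State\label{l:lazy} If $|y_j^{k+1}-z_j^k|\ge8\tau$, then $z_j^{k+1}$ is the multiple of $\tau$ nearest to $y_j^{k+1}$; otherwise $z_j^{k+1}=z_j^k$
\State\label{l:shrink} Server broadcasts the nonzero entries of $z^{k+1}-z^k$, and all set $x^{k+1}=\cS_{10\tau}(z^{k+1})$
\EndFor
\State \Return $\bar x^K=\frac1K\sum_{k=1}^Kx^k$
\end{algorithmic}
\end{algorithm}

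We study Algorithm~\ref{alg}. If $\rho=0$ and lines~\ref{l:lazy} and \ref{l:shrink} are replaced by broadcasting $x^{k+1}=s^{k+1}$, its iterations are those of \algname{EC-SGD} in \cite{danilova}.

\smallskip\noindent\textbf{Protocols.} A protocol has a fixed number of rounds. In each round the workers, in turn, may append a message to a public transcript $\Pi$. A message is an arbitrary function of the sender's $f_i$, the transcript so far, and a shared random string. It is recorded in a self-delimiting binary code, together with its round and sender. Silence and broadcast are free. The output $\hat x$ is a function of $\Pi$ and the random string.

The \emph{cost} is the maximal length of $\Pi$. Messages that would exceed a budget can be dropped, so it does not matter whether this maximum includes inputs that violate Assumption~\ref{as:class}. Let $\mathsf{C}_{\rm det}$ be the least cost of a deterministic protocol that guarantees $F(\hat x)-F^*\le\eps$ for all $\rho\ge0$ and all problems satisfying Assumption~\ref{as:class}. Define $\mathsf{C}_{\rm rand}$ in the same way for randomized protocols with success probability $3/4$.

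\smallskip\noindent\textbf{Paper organization.} Section~\ref{sec:unif} gives one convergence theorem that covers all our methods. Section~\ref{sec:HT} counts the messages of Algorithm~\ref{alg}, and Section~\ref{sec:rand} adds randomization. Section~\ref{sec:lower} contains the lower bounds. All proofs are in the Appendix. Throughout, $\cO$, $\Omega$ and $\asymp$ hide absolute constants.

\section{Unified Analysis}\label{sec:unif}
We compare a method with the iterates that dual averaging would form from the same gradients:
\[
\ts^k=-\gamma\sum_{t<k}g^t,\qquad \tx^k=\cS_{\gamma k\rho}(\ts^k),\qquad\text{where } g^t=\tfrac1n\sum_ig_i^t .
\]

\begin{assumption}[Tracking]\label{as:track}
We have $x^0=0$, the point $x^k$ is chosen before $g^k$ is drawn, and $\EE_k[g^k]=\nabla f(x^k)$. Almost surely, $\|x^k-\tx^k\|_\infty\le\delta$ for all $k$. If $\rho>0$, then in addition each $x_j^k$ lies between $0$ and $\tx_j^k$.
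\end{assumption}

The last condition is what handles the penalty. A general error of size $\delta$ in every coordinate could cost $\rho d\delta$. An error that points towards the origin has a cost that does not involve $d$.

\begin{theorem}\label{thm:unif}
Let Assumptions~\ref{as:class} and \ref{as:track} hold, and let $\gamma\le1/(4L)$. Put $\cE=\frac1K\sum_{k=1}^K\EE[F(x^k)-F^*]$ and $\bar\sigma^2=\frac1K\sum_{k<K}\EE\|g^k-\nabla f(x^k)\|^2$. Then
\begin{gather}
\EE[F(\bar x^K)-F^*]\le\cE\le\frac{R^2}{\gamma K}+2\gamma\bar\sigma^2+3L_\infty\delta^2,\label{eq:rate}\\
\frac1{nK}\sum_{i=1}^n\sum_{k<K}\EE\|\nabla f_i(x^k)-\nabla f_i(x^*)\|_1^2\le2L_\infty\Big(\cE+\frac{R^2}{8\gamma K}\Big).\label{eq:grad}
\end{gather}
\end{theorem}

For $\delta=\gamma\lambda$, the last term of \eqref{eq:rate} is $3L_\infty\gamma^2\lambda^2$. The corresponding term in \cite[Theorem~2.2]{danilova} is of order $dL\gamma^2\lambda^2$. Inequality \eqref{eq:grad} converts convergence into a bound on communication.

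\section{Absolute Compression and Total Communication}\label{sec:HT}
The next lemma bounds the output of a threshold compressor in closed loop. Its input may depend arbitrarily on what was sent earlier.

\begin{lemma}\label{lem:count}
Let $u^k=a+b^k+\xi^k$, where $a$ is fixed, $b^k$ is determined by the past, and $\EE_k[\xi^k]=0$. Let $e^0=0$, $v^k=\gamma\,\cC(e^k/\gamma+u^k)$ and $e^{k+1}=e^k+\gamma u^k-v^k$, where $\cC$ is a threshold compressor with level $\tau/\gamma$. Then, for $q\in[1,2]$,
\[
\frac1\tau\sum_{k<K}\EE\|v^k\|_1\le20\Big(\frac{\gamma K\|a\|_q}{\tau}\Big)^q+\frac{5\gamma}\tau\sum_{k<K}\EE\|b^k\|_1+\frac{5\gamma^2}{2\tau^2}\sum_{k<K}\EE\|\xi^k\|^2 .
\]
\end{lemma}

The noise enters only through its Euclidean variance, because most of it cancels in the error vector and is never sent.

\begin{theorem}\label{thm:HT}
Let Assumptions~\ref{as:class} and \ref{as:noise} hold. Run Algorithm~\ref{alg} with
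\[
K\ge\max\Big\{\frac{12LR^2}\eps,\frac{18\sigma^2R^2}{n\eps^2}\Big\},\qquad\gamma=\frac{3R^2}{\eps K},\qquad\tau=\frac1{60}\sqrt{\frac\eps{L_\infty}} .
\]
Then $\EE[F(\bar x^K)-F^*]\le\eps$, and
\begin{gather}
\frac1{n\tau}\sum_{i=1}^n\sum_{k<K}\EE\|v_i^k\|_1=\cO(U),\qquad\text{where } U=N+M+M\frac{\sigma^2R^2}{K\eps^2},\label{eq:up}\\
\frac1\tau\sum_{k<K}\EE\|z^{k+1}-z^k\|_1=\cO(M).\label{eq:down}
\end{gather}
If $\rho=0$, the accuracy bound and \eqref{eq:up} also hold for \algname{EC-SGD}.
\end{theorem}

Every transmitted entry has modulus at least $3\tau/4$, so \eqref{eq:up} and \eqref{eq:down} bound the numbers of transmitted coordinates. With the rounded threshold, $v_i^k$ is a sum of $2\|v_i^k\|_1/\tau$ \emph{tokens}, each equal to $\pm\tau/2$ in one coordinate. A token is described by $\cO(\log(2ndK))$ bits, including its round and sender.

The condition on $K$ is the iteration complexity of uncompressed parallel \algname{SGD}, and it implies $U\le N+2nM$. Increasing $K$ does not increase $U$. The broadcast bound \eqref{eq:down} depends on neither $n$, nor the heterogeneity, nor the noise.

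\section{Absolute Compression and Randomization}\label{sec:rand}
The errors of different workers need not cancel under a deterministic rule. The following \emph{subsampled} method makes the errors of a much coarser stream of messages cancel. Use the rounded threshold, and let $\Lambda=\ln(40dK)$ and $p=\min\{1,2\sqrt{\Lambda/n}\}$.
\begin{enumerate}
\item Workers form $v_i^k$ and $e_i^{k+1}$ as before, but report each token independently with probability $p$. The server gives a reported token the weight $1/p$ when it updates $s$.
\item Suppose that at least $n$ tokens of coordinate $j$ have been reported since $j$ was last synchronized. Then $j$ is \emph{synchronized} before $y^{k+1}$ is formed. Every worker sends the signed number of tokens it has produced in $j$ since the previous synchronization, and the server replaces its estimate of these numbers by the true values.
\end{enumerate}

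\begin{theorem}\label{thm:thin}
Let Assumptions~\ref{as:class} and \ref{as:noise} hold. Run the subsampled method with the parameters of Theorem~\ref{thm:HT} for accuracy $\eps/20$. With probability at least $3/4$, the following hold together:
\begin{itemize}
\item $F(\bar x^K)-F^*\le\eps$;
\item all workers together send $\cO(\sqrt{n\Lambda}\,U)$ messages, each of $\cO(\log(ndK(2+U)))$ bits;
\item $\sum_{k<K}\|z^{k+1}-z^k\|_1=\cO(\tau M)$.
\end{itemize}
\end{theorem}

For very large $n$, unbiased rounding without error compensation can be cheaper. We record this standard bound (cf.\ \cite{wangni}) under our assumptions.

\begin{proposition}\label{prop:unb}
Let Assumption~\ref{as:class} hold with $q=1$ and $N\ge M$. Dual averaging with stochastically rounded exact gradients achieves $\EE[F(\bar x^K)-F^*]\le\eps$ in $K=\lceil12M\rceil$ iterations. In expectation, all workers together send $\cO(\zeta^2R^2/\eps^2)$ signed grid units.
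\end{proposition}

\section{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\ell=\log_2d\ge2$, and suppose that $M\ge C\ell$, $N\ge CM$ and $d\ge N^2$. Then
\begin{align}
\mathsf{C}_{\rm det}&=\Omega\big(nN/\ell^{1+q/2}\big)&&\text{for } q\in[1,2],\label{eq:ldet}\\
\mathsf{C}_{\rm rand}&=\Omega\big(\min\{\sqrt nN/\ell,\ \zeta^2R^2/\eps^2\}\big)&&\text{for } q=1.\label{eq:lrand}
\end{align}
If $n\ge C\ell$, then $d\ge N$ suffices.
\end{theorem}

In the hard problems, coordinate $j$ is active when the mean of the workers' private linear coefficients in $j$ exceeds $\rho$ in modulus. The constraint $\|x^*\|\le R$ allows only about $M$ active coordinates. They are hidden among many inactive ones, and the protocol has to find a constant fraction of them.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower}, and up to factors polylogarithmic in $nd$,
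\[
\mathsf{C}_{\rm det}=\widetilde\Theta\bigg(n\Big(\frac{\zeta\sqrt{L_\infty}R^2}{\eps^{3/2}}\Big)^q\bigg),\qquad\text{and for } q=1,\quad
\mathsf{C}_{\rm rand}=\widetilde\Theta\bigg(\min\Big\{\frac{\sqrt{nL_\infty}\,\zeta R^2}{\eps^{3/2}},\frac{\zeta^2R^2}{\eps^2}\Big\}\bigg).
\]
The first bound is attained by Algorithm~\ref{alg} with exact gradients and the rounded threshold. The second is attained by the subsampled method if $\eps\le\zeta^2/(nL_\infty)$, and by unbiased rounding otherwise.
\end{corollary}

The same algorithm and threshold are optimal for every $q\in[1,2]$, and the parameters do not depend on $\zeta$. For $q=1$, a deterministic budget of $b$ bits per worker gives the error $(\zeta\sqrt{L_\infty}R^2/b)^{2/3}$, up to logarithms. This is the term $(L\Delta^2R^4)^{1/3}/K^{2/3}$ of \cite[Corollary~2.3]{danilova}, with $L\Delta^2$ replaced by $L_\infty\lambda^2$ and with $\zeta/\lambda$ coordinates sent per iteration. On our class, the exponent $2/3$ is therefore a limit for all protocols.

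The conclusion does not rely on free broadcast or free silence. Charging every broadcast $n$ times, and charging one bit per worker per round, adds $\widetilde\cO(nM)$ bits to the two threshold methods with exact gradients. This changes neither the deterministic bound nor the randomized bound for $\eps\le\zeta^2/(nL_\infty)$. If $q=1$ and $N\ge nM$, Theorem~\ref{thm:thin} attains the optimal order of communication even with noisy gradients, when silence is free and up to logarithms that now include $K$.

The lower bounds have two limitations. First, they use a positive penalty weight that depends on the parameters. We do not claim optimality for $\rho=0$, where linear sketches can exploit cancellation between workers \cite{core}. Second, they are worst-case statements for large $d$, so particular losses or low-dimensional problems may be easier.

\appendix

\section{Missing Proofs from Section~\ref{sec:unif}}
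\subsection{Proof of Theorem~\ref{thm:unif}}
Write $\psi=\rho\|\cdot\|_1$, $\Delta^k=\tx^{k+1}-\tx^k$ and $\xi^k=g^k-\nabla f(x^k)$. The point $\tx^k$ minimizes the $1$-strongly convex function
\[
\Psi_k(x)=\tfrac12\|x\|^2+\gamma\sum_{t<k}\big(\langle g^t,x\rangle+\psi(x)\big).
\]
Hence $\Psi_{k+1}(\tx^{k+1})\ge\Psi_k(\tx^k)+\frac12\|\Delta^k\|^2+\gamma(\langle g^k,\tx^{k+1}\rangle+\psi(\tx^{k+1}))$. Summing over $k$ and using $\Psi_K(\tx^K)\le\Psi_K(x^*)$ gives
\begin{equation}\label{eq:rda}
\gamma\sum_{k<K}\big(\langle g^k,\tx^{k+1}-x^*\rangle+\psi(\tx^{k+1})-\psi(x^*)\big)+\tfrac12\sum_{k<K}\|\Delta^k\|^2\le\tfrac12R^2 .
\end{equation}
The function $\varphi(u)=\cB_f(x^k+u,x^k)$ is convex, so
\[
\cB_f(\tx^{k+1},x^k)\le\tfrac12\varphi\big(2(\tx^k-x^k)\big)+\tfrac12\varphi(2\Delta^k)\le L_\infty\delta^2+L\|\Delta^k\|^2 .
\]
Together with the convexity of $f$, this yields
\[
f(\tx^{k+1})-f(x^*)\le\langle g^k,\tx^{k+1}-x^*\rangle-\langle\xi^k,\tx^k-x^*\rangle-\langle\xi^k,\Delta^k\rangle+L_\infty\delta^2+L\|\Delta^k\|^2 .
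\]
The second term on the right has mean zero. Also $-\gamma\langle\xi^k,\Delta^k\rangle\le\gamma^2\|\xi^k\|^2+\frac14\|\Delta^k\|^2$ and $\gamma L\le\frac14$. Thus \eqref{eq:rda} implies
\begin{equation}\label{eq:virtual}
\frac1K\sum_{k=1}^K\EE[F(\tx^k)-F^*]\le\frac{R^2}{2\gamma K}+\gamma\bar\sigma^2+L_\infty\delta^2 .
\end{equation}

To pass from $\tx^k$ to $x^k$, consider the reflected point $x'=2\tx^k-x^k$. If $\rho>0$, the $j$th coordinates of $x^k$, $\tx^k$ and $x'$ lie on the same side of $0$. Hence $\psi(x^k)+\psi(x')=2\psi(\tx^k)$, and this identity is trivial if $\rho=0$. Smoothness gives $f(x^k)+f(x')\le2f(\tx^k)+L_\infty\delta^2$. Since $F(x')\ge F^*$, we obtain
\[
F(x^k)-F^*\le2\big(F(\tx^k)-F^*\big)+L_\infty\delta^2 .
\]
Now \eqref{eq:rate} follows from \eqref{eq:virtual} and Jensen's inequality.

By Lemma~\ref{lem:coco}, $\frac1n\sum_i\|\nabla f_i(x^k)-\nabla f_i(x^*)\|_1^2\le2L_\infty\cB_f(x^k,x^*)$. We have $\cB_f(x^k,x^*)\le F(x^k)-F^*$, because $-\nabla f(x^*)\in\partial\psi(x^*)$. For $k=0$ we use $\cB_f(0,x^*)\le LR^2/2\le R^2/(8\gamma)$ instead. Averaging proves \eqref{eq:grad}. \qed

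\section{Missing Proofs from Sections~\ref{sec:HT} and \ref{sec:rand}}
\subsection{Proof of Lemma~\ref{lem:count}}
Fix a coordinate and drop its index. If $\gamma K|a|>\tau/4$, we absorb $a$ into $b^k$. This increases the second term of the bound by at most $5\gamma K|a|/\tau\le20(\gamma K|a|/\tau)^q$. So it suffices to prove the bound without its first term when $\gamma K|a|\le\tau/4$.

Let $t_0=0$. Put $t_{k+1}=0$ if $v^k\ne0$, and $t_{k+1}=t_k+1$ otherwise. Define
\[
\hat e^k=e^k-\gamma t_ka,\qquad r^k=e^k+\gamma u^k,\qquad\hat r^k=\hat e^k+\gamma(b^k+\xi^k).
\]
Then $|\hat r^k-r^k|=\gamma(t_k+1)|a|\le\tau/4$. We use the potential $\phi(u)=u^2/(2\tau^2)$ for $|u|\le\tau$ and $\phi(u)=|u|/\tau-\frac12$ otherwise. Since $|\phi'|\le1/\tau$ and $\phi'$ is $\tau^{-2}$-Lipschitz,
\[
\EE_k[\phi(\hat r^k)]\le\phi(\hat e^k)+\frac\gamma\tau|b^k|+\frac{\gamma^2}{2\tau^2}\EE_k|\xi^k|^2 .
\]
If $v^k=0$, then $\hat e^{k+1}=\hat r^k$. Otherwise $\theta=|r^k|/\tau\ge1$, $|\hat e^{k+1}|\le\tau/4$ and $|v^k|/\tau\le\theta+\frac14$. The tangent inequality $\phi(u)\ge\frac34|u|/\tau-\frac9{32}$ then gives
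\[
\phi(\hat r^k)-\phi(\hat e^{k+1})\ge\tfrac34\big(\theta-\tfrac14\big)-\tfrac9{32}-\tfrac1{32}=\tfrac34\theta-\tfrac12\ge\tfrac15\big(\theta+\tfrac14\big).
\]
In both cases $|v^k|/\tau\le5(\phi(\hat r^k)-\phi(\hat e^{k+1}))$. We sum over $k$, use $\phi\ge0$ and $\phi(\hat e^0)=0$, and then sum over the coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:HT}}
We have $\ts^k=s^k-\frac1n\sum_ie_i^k$ and $\|e_i^k\|_\infty\le\tau$. For Algorithm~\ref{alg}, the proof will use $s^k$ only through the weaker bound
\begin{equation}\label{eq:track}
\|s^k-\ts^k\|_\infty\le2\tau .
\end{equation}

\noindent\textbf{Accuracy.} Soft thresholding is $1$-Lipschitz in each coordinate, so $\|y^k-\tx^k\|_\infty\le2\tau$ and $\|z^k-\tx^k\|_\infty\le10\tau$. Therefore each coordinate of $x^k=\cS_{10\tau}(z^k)$ lies between $0$ and $\tx_j^k$, within $20\tau$ of $\tx_j^k$. Assumption~\ref{as:track} thus holds with $\delta=20\tau$. For \algname{EC-SGD} it holds with $\delta=\tau$. Since $\bar\sigma^2\le\sigma^2/n$, each term on the right of \eqref{eq:rate} is at most $\eps/3$. By \eqref{eq:grad} and Jensen's inequality,
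\begin{equation}\label{eq:drift}
\frac1{nK}\sum_i\sum_{k<K}\EE\|\nabla f_i(x^k)-\nabla f_i(x^*)\|_1\le\sqrt{3L_\infty\eps}.
\end{equation}

\noindent\textbf{Messages of the workers.} Apply Lemma~\ref{lem:count} to worker $i$ with $a=\nabla f_i(x^*)$ and $b^k=\nabla f_i(x^k)-\nabla f_i(x^*)$, and average over $i$. Since $\gamma K/\tau=180\sqrt{L_\infty}R^2/\eps^{3/2}$, the three terms are $\cO(N)$, $\cO(M)$ and $\cO(M\sigma^2R^2/(K\eps^2))$. This is \eqref{eq:up}.

\smallskip\noindent\textbf{Broadcast.} For a sequence $u$, write $V(u)=\sum_{k<K}\|u^{k+1}-u^k\|_1$. Let $c=\nabla f(x^*)$, so that $\|c\|_\infty\le\rho$. For the analysis only, feed the sequence $g^k-c$ to the recursion of Lemma~\ref{lem:count}, and let $-P^k$ be the sum of its first $k$ outputs. Then $\|P^k-\gamma kc-\ts^k\|_\infty\le\tau$. The lemma with $a=0$, together with \eqref{eq:drift} and $\bar\sigma^2\le\sigma^2/n$, gives $\EE V(P)=\cO(\tau M)$.

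Put $\hat x^k=\cS_{\gamma k\rho}(P^k-\gamma kc)$. Then $\|\hat x^k-y^k\|_\infty\le3\tau$, and
\[
\hat x_j^k=\big(P_j^k-\gamma k(\rho+c_j)\big)_+-\big(-P_j^k-\gamma k(\rho-c_j)\big)_+ .
\]
Both positive parts start at $0$, so the total variation of each is at most twice its total increase. Since $\rho\pm c_j\ge0$, the first increases by at most the increases of $P_j$, and the second by at most the decreases of $P_j$. Hence $V(\hat x)\le2V(P)$.

Consider two consecutive updates of $z_j$, counting time $0$ as an update. Between them $y_j$ changes by some amount $\theta\ge7.5\tau$ in modulus. So $\hat x_j$ changes by at least $\theta-6\tau\ge\theta/5$, while $z_j$ changes by at most $\theta+\tau\le6\theta/5$. Thus $V(z)\le6V(\hat x)\le12V(P)$, which proves \eqref{eq:down}. \qed

\subsection{Proof of Theorem~\ref{thm:thin}}
We first bound the subsampling error, which is zero if $p=1$. Let $p<1$ and $\theta=\sqrt{\Lambda/n}=p/2$. Fix a coordinate and a starting iteration, and list the subsequent tokens of that coordinate in order. Let $\omega_t\in\{\pm1\}$ be their signs, and let $\chi_t\in\{0,1\}$ indicate whether they are reported. Each sign is determined before its coin is tossed.

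For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$. Hence $\EE e^{y(\chi-p)-y^2\chi}\le e^{-py}(1+py)\le1$ for $\chi\sim\mathrm{Bernoulli}(p)$. It follows that
\[
\exp\Big(\pm\theta\sum_{t\le T}\omega_t(\chi_t-p)-\theta^2\sum_{t\le T}\chi_t\Big),\qquad T\ge0,
\]
are nonnegative supermartingales. By Ville's inequality, all $2dK$ of these processes stay below $e^\Lambda$ with probability at least $19/20$. On this event, whenever fewer than $n$ tokens of a coordinate have been reported since its last synchronization,
\[
\Big|\sum_t\omega_t(\chi_t/p-1)\Big|\le\frac{\Lambda/\theta+\theta n}p=n .
\]
Each token contributes $\tau/(2n)$ to $s$. So subsampling changes $s$ by at most $\tau/2$ in every coordinate, and \eqref{eq:track} holds.

Now consider an auxiliary process that also synchronizes a coordinate whenever its error exceeds $n$ tokens. It satisfies \eqref{eq:track} almost surely, so the proof of Theorem~\ref{thm:HT} applies to it. It coincides with the actual method on the event above.

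In the auxiliary process, the expected suboptimality is at most $\eps/20$, and $\EE V(z)=\cO(\tau M)$. The expected number of tokens is $\cO(nU)$, and the expected number of reported tokens is $\cO(pnU)=\cO(\sqrt{n\Lambda}\,U)$. By Markov's inequality, each of these four quantities exceeds $20$ times its bound with probability at most $1/20$. The total failure probability is therefore at most $1/4$.

Finally, a synchronization costs $n$ messages and follows at least $n$ reports. Each of these messages is an integer whose modulus is at most the total number of tokens. \qed

\subsection{Proof of Proposition~\ref{prop:unb}}
The condition $N\ge M$ means $\zeta^2\ge L_\infty\eps$. Take $\gamma=3R^2/(\eps K)$ and $Q=n\eps/(16\gamma\zeta)$. Let $g_i^k$ be obtained by rounding each coordinate of $\nabla f_i(x^k)$, independently and without bias, to an adjacent point of $Q\mathbb Z$. The server knows $\tx^k$ and uses $x^k=\tx^k$, so $\delta=0$.

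Rounding a number $u$ has variance at most $Q|u|$ and preserves the expected modulus. Put $G=\frac1{nK}\sum_{i,k}\EE\|\nabla f_i(x^k)\|_1$, so that $\bar\sigma^2\le QG/n$. Theorem~\ref{thm:unif} gives
\[
\frac\cE\eps\le\frac13+\frac G{8\zeta},\qquad\frac G\zeta\le1+\sqrt{\frac{2\cE}\eps+\frac1{12}} .
\]
These inequalities force $\cE\le\eps$ and $G\le3\zeta$. The expected number of grid units sent is $nKG/Q\le144\,\zeta^2R^2/\eps^2$. \qed

\section{Missing Proofs from Section~\ref{sec:lower}}
We use one property of protocols: once the random string is fixed, the inputs that produce a given transcript form a Cartesian product over the workers. Entropy $H$ and information $I$ are in nats, and the cost is at least $H(\Pi)/\ln2-1$. The constant $C$ is taken large enough for all the size conditions below.

\subsection{The hard problems}
Fix a margin $\beta\in(0,\frac14]$ and a level $t\ge\beta$. Put
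\[
\kappa=\frac{L_\infty}{4\ell},\qquad m=\Big\lfloor\frac{\kappa R^2}{10^5\eps}\Big\rfloor,\qquad\alpha=\frac{32\sqrt{\kappa\eps}}{\beta m},\qquad B=\Big\lfloor\Big(\frac\zeta{3\alpha}\Big)^q\Big\rfloor .
\]
Then $m\asymp M/\ell$, and we may assume $m\ge250$. Also $B\le N$, and $B\asymp N(\beta/\sqrt\ell)^q$ whenever $B\ge1$.

To a matrix with rows $a_1,\dots,a_n\in\R^d$ we associate the problem
\[
f_i(x)=\tfrac\kappa2\|x\|_\ell^2-\alpha\langle a_i,x\rangle,\qquad\rho=\alpha t .
\]
Write $\bar a=\frac1n\sum_ia_i$ and $w=\cS_t(\bar a)$. Call the matrix \emph{admissible} if every row has at most $B$ nonzero entries, each of modulus at most $\frac32$, and $w$ has at most $2m$ nonzero entries, each of modulus at most $3\beta$. Matrices with fewer than $d$ columns are padded with zeros.

\begin{lemma}\label{lem:inst}
An admissible matrix defines a problem that satisfies Assumption~\ref{as:class}. Moreover:
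\begin{enumerate}
\item[(i)] If $\|w\|_1\ge\beta m/4$, then $F^*\le-8\eps$.
\item[(ii)] Suppose that $|\bar a_j|\ge t+\beta$ on a set $J$ with $|J|\ge m/4$, and $|\bar a_j|\le t-\beta$ outside $J$. If $F(\hat x)-F^*\le\eps$, then $\hat x\ne0$, and the numbers $T_j=|\hat x_j|/\|\hat x\|_\infty$ satisfy $\sum_{j\in J}T_j\ge m/36$ and $\sum_jT_j\le8m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell'=\ell/(\ell-1)$. Since $d^{1/\ell}=2$, we have $\|x\|_\ell\le2\|x\|_\infty$ and $\|w\|_1/2\le\|w\|_{\ell'}\le\|w\|_1$. Lemma~\ref{lem:lp} gives the required smoothness. It also gives a point $x^*$ with the same signs and support as $w$, at which the gradient of $\frac\kappa2\|\cdot\|_\ell^2$ equals $\alpha w$, and with $\|x^*\|_\ell=\alpha\|w\|_{\ell'}/\kappa$. This point is optimal, because $\bar a-w\in t\,\partial\|x^*\|_1$. Therefore
\begin{equation}\label{eq:Fstar}
F^*=-\frac{\alpha^2\|w\|_{\ell'}^2}{2\kappa}\le-\frac{\alpha^2\|w\|_1^2}{8\kappa},
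\end{equation}
which proves (i). Since $\|w\|_1\le6\beta m$,
\[
\|x^*\|^2\le2m\Big(\frac{\alpha\|w\|_1}\kappa\Big)^2\le2\cdot192^2\,\frac{m\eps}\kappa\le R^2 .
\]
Since $\|w\|_q\le\|\bar a\|_q\le\frac32B^{1/q}$, we also have $\|\nabla f_i(x^*)\|_q=\alpha\|w-a_i\|_q\le3\alpha B^{1/q}\le\zeta$.

In case (ii), part (i) applies and gives $F(\hat x)\le\frac78F^*<0$. Let $G=\sum_j(|\bar a_j|-t)T_j$. Then
\[
F(\hat x)\ge\tfrac\kappa2\|\hat x\|_\infty^2-\alpha G\|\hat x\|_\infty\ge-\frac{\alpha^2G^2}{2\kappa},
\]
and $G>0$ because $F(\hat x)<0$. By \eqref{eq:Fstar}, $G\ge\|w\|_1/3\ge\beta|J|/3$. On the other hand, $G\le3\beta\sum_{j\in J}T_j-\beta\sum_{j\notin J}T_j$. Hence $\sum_{j\in J}T_j\ge|J|/9$ and $\sum_{j\notin J}T_j\le3|J|$. Both claims follow from $m/4\le|J|\le2m$.
\end{proof}

\subsection{Randomized protocols}
Let the labels $\theta_1,\dots,\theta_D$ be independent $\mathrm{Bernoulli}(m/D)$ variables, and let $S=\{j:\theta_j=1\}$. Given $\theta$, let $A$ be a matrix with $D$ columns and independent entries $A_{ij}\sim\mathrm{Bernoulli}(p_{\theta_j})$, where $0<p_0<p_1<1$. Each row belongs to one player. The next lemma is a variant of the distributed data processing inequality of \cite{braverman}, combined with a direct sum.

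\begin{lemma}\label{lem:planted}
Let $D\ge3200m$. Suppose that a protocol outputs $T\in[0,1]^D$ such that, with probability at least $\frac12$, $\sum_{j\in S}T_j\ge m/50$ and $\sum_jT_j\le8m$. Then some value of the random string gives
\[
H(\Pi)\ge\frac D{40000\chi},\qquad\text{where }\chi=\frac{(p_1-p_0)^2}{4p_0(1-p_0)p_1(1-p_1)} .
\]
\end{lemma}

\begin{proof}
Fix a random string for which the success probability is at least $\frac12$. Replace $T$ by $0$ whenever its sum exceeds $8m$. Then
\[
\frac1D\sum_j\EE[T_j\mid\theta_j=1]\ge\frac1{100},\qquad\frac1D\sum_j\EE[T_j\mid\theta_j=0]\le\frac{16m}D\le\frac1{200}.
\]
For given $j$ and $\theta_{-j}$, let $P_0$ and $P_1$ be the laws of $\Pi$ when $\theta_j=0$ and $\theta_j=1$. Averaged over $j$ and $\theta_{-j}$, their total variation distance is at least $1/200$. By Pinsker's and Jensen's inequalities, the average of $\KL(P_0\|P_1)$ is at least $1/20000$.

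Let $\EE_0$ denote expectation given $\theta_{-j}$ and $\theta_j=0$, and put $u_i=\EE_0[A_{ij}\mid\Pi]$. The product property gives
\[
\frac{P_1(\Pi)}{P_0(\Pi)}=\prod_i\Gamma(u_i),\qquad\Gamma(u)=Xu+Y(1-u),\quad X=\frac{p_1}{p_0},\quad Y=\frac{1-p_1}{1-p_0}.
\]
Since $\EE_0\Gamma(u_i)=1$, we get $\KL(P_0\|P_1)=\sum_i\EE_0[\Gamma(u_i)-1-\ln\Gamma(u_i)]$.

Let $\mathrm{kl}(u)$ be the divergence of $\mathrm{Bernoulli}(u)$ from $\mathrm{Bernoulli}(p_0)$. Both $\mathrm{kl}$ and $\Gamma-1-\ln\Gamma$ vanish at $u=p_0$, together with their first derivatives. Moreover,
\[
(\Gamma-1-\ln\Gamma)''=\frac{(X-Y)^2}{\Gamma^2}\le\frac{(X-Y)^2}{4XYu(1-u)}=\chi\,\mathrm{kl}''(u).
\]
Thus $\KL(P_0\|P_1)\le\chi\sum_i\EE_0\,\mathrm{kl}(u_i)$, and $\EE_0\,\mathrm{kl}(u_i)$ is the information between $A_{ij}$ and $\Pi$ given these labels. Now average over $\theta_{-j}$, sum over $j$, and use $\Pr(\theta_j=0)\ge\frac12$:
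\[
\frac D{20000}\le2\chi\sum_{i,j}I(A_{ij};\Pi\mid\theta)\le2\chi H(\Pi).
\]
The last step holds because the entries are independent given $\theta$.
\end{proof}

\noindent\textbf{Any $n\ge2$.} Take $\beta=\frac14$ and $t=\frac34$. Then $B\asymp N/\ell^{q/2}$ and $B\ge4m$. We use two players, with
\[
p_0=\frac m{1000B},\qquad p_1=\frac34,\qquad D=\Big\lfloor\frac{250B^2}m\Big\rfloor\le N^2\le d .
\]
Split the workers into groups of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Every worker in group $r$ receives the row $\frac n{2n_r}A_r$, whose entries are at most $\frac32$. Then $\bar a=(A_1+A_2)/2$. It equals $t+\beta$ on $J=\{j:A_{1j}=A_{2j}=1\}$ and is at most $t-\beta$ elsewhere.

The number of ones in a row is binomial with mean at most $B/2$. The size of $J\cap S$ is binomial with mean $9m/16$, and $\EE|J\setminus S|\le m/4000$. By Chebyshev's and Markov's inequalities, the following hold with probability at least $1-\frac4B-\frac6m-\frac1{20}\ge0.9$: both rows have at most $B$ ones, $m/4\le|J\cap S|\le m$, and $|J\setminus S|\le m/200$.

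On this event the matrix is admissible. If the protocol succeeds, Lemma~\ref{lem:inst}(ii) gives $\sum_{j\in S}T_j\ge m/36-m/200\ge m/50$ and $\sum_jT_j\le8m$. So Lemma~\ref{lem:planted} applies, with $\chi\le1/p_0$, and
\begin{equation}\label{eq:two}
\mathsf{C}_{\rm det}\ge\mathsf{C}_{\rm rand}=\Omega(p_0D)=\Omega(N/\ell^{q/2}).
\end{equation}
This proves \eqref{eq:ldet} and \eqref{eq:lrand} when $n<C\ell$.

\smallskip\noindent\textbf{The case $n\ge C\ell$, $q=1$.} Take
\[
\beta=\max\Big\{\sqrt{\frac{2\ln(40d)}n},\ \frac{C'M}{N\sqrt\ell}\Big\},\qquad t=2\beta,\qquad D=B .
\]
Since $B\asymp N\beta/\sqrt\ell$ and $m\asymp M/\ell$, the absolute constant $C'$ can be chosen so that $D\ge3200m$. For large $C$ we have $\beta\le\frac18$. We use $n$ players with $p_0=\frac12$ and $p_1=\frac12+2\beta$, and we set $a_{ij}=2A_{ij}-1$ for $j\le D$.

By Hoeffding's inequality, $|\bar a_j-4\beta\theta_j|\le\beta$ for all $j\le D$ with probability at least $0.95$. By Chebyshev's inequality, $m/2\le|S|\le2m$ with probability at least $0.95$. On these events the matrix is admissible, and Lemma~\ref{lem:inst}(ii) applies with $J=S$. Here $\chi\le22\beta^2$, so Lemma~\ref{lem:planted} gives
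\[
\mathsf{C}_{\rm rand}=\Omega\Big(\frac B{\beta^2}\Big)=\Omega\Big(\frac N{\beta\sqrt\ell}\Big)=\Omega\Big(\min\Big\{\frac{\sqrt nN}\ell,\frac{N^2}M\Big\}\Big).
\]
Since $N^2/M=\zeta^2R^2/\eps^2$, this is \eqref{eq:lrand}.

\subsection{Deterministic protocols}
It remains to prove \eqref{eq:ldet} for $n\ge C\ell$. Take $\beta=\frac14$, $t=\frac12$ and $D=B$, so that $D\ge4m$. Let $A$ be uniform on $\{\pm1\}^{n\times D}$, with mean row $\bar A$. We show that a correct deterministic protocol has $H(\Pi)>\eta nD$, where $\eta=10^{-4}$. This gives $\mathsf{C}_{\rm det}=\Omega(nN/\ell^{q/2})$.

Suppose that $H(\Pi)\le\eta nD$. We construct a matrix $A'$ with the same transcript as $A$, in which about $m$ columns are active. Most of the work goes into keeping the other columns inactive, as the bound on $\|x^*\|$ requires.

\smallskip\noindent\textbf{Step 1: removing correlations.} Let $j_1,\dots,j_D$ be an independent uniformly random ordering of the columns. All entropies below are conditioned on it. For $0\le k<D$ put
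\[
g(k)=\frac1n\sum_i\Big(\ln2-H\big(A_{ij_{k+1}}\mid\Pi,A_{ij_1},\dots,A_{ij_k}\big)\Big)\ge0 .
\]
By symmetry, and because conditioning reduces entropy, $g$ is nondecreasing. The chain rule and the independence of the rows give $\sum_kg(k)=\frac1n\sum_iI(A_i;\Pi)\le\eta D$. Hence $g(k)\le2\eta$ for $k\le D/2$.

The interval $[0,D/2]$ contains at least $D/(4m)$ consecutive windows of length $m$. So there is $k$ with $k+m\le D/2$ and $g(k+m)-g(k)\le8\eta m/D$. Put $W=\{j_1,\dots,j_k\}$ and $S=\{j_{k+1},\dots,j_{k+m}\}$. Let $\cG$ consist of the ordering, the transcript, and the columns of $A$ in $W$.

By the product property, the rows are independent given $\cG$. The conditional law of row $i$ depends only on the ordering, $\Pi$ and $A_{iW}$. The chain rule and symmetry therefore give
\begin{gather}
\frac1n\sum_i\EE\,\KL\big(\mathrm{Law}(A_{iS}\mid\cG)\,\|\,\mathrm{uniform}\big)\le2\eta m,\label{eq:unif}\\
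\frac1n\sum_i\sum_{l>k+m}I(A_{ij_l};A_{iS}\mid\cG)\le8\eta m .\label{eq:corr}
\end{gather}

\noindent\textbf{Step 2: aligning the workers.} Draw $\omega\in\{\pm1\}^S$ uniformly. Given $(\cG,\omega)$, construct the rows $A'_i$ independently, as follows. Draw $A'_{iS}$ from the coupling of Lemma~\ref{lem:marton} between $\omega$ and $\mathrm{Law}(A_{iS}\mid\cG)$. Then draw the rest of the row from its conditional law given $\cG$ and $A_{iS}=A'_{iS}$.

Given $\cG$, each row $A'_i$ has the same law as $A_i$. By the product property, $A'$ almost surely produces the transcript $\Pi$. By \eqref{eq:unif} and Jensen's inequality,
\[
\EE\|\bar A'_S-\omega\|_1\le2\sqrt\eta\,m .
\]
On the columns outside $S$, write $\bar A'=u+v+z$, where
\[
u=\EE[\bar A\mid\cG],\qquad v=\frac1n\sum_i\big(\EE[A'_i\mid\cG,A'_{iS}]-\EE[A_i\mid\cG]\big).
\]
Given $\cG$ and all the $A'_{iS}$, each coordinate of the remainder $z$ is an average of $n$ independent centered variables with range of length at most $2$. Hoeffding's maximal inequality and Jensen's inequality bound each of $\EE\|\bar A\|_\infty$, $\EE\|u\|_\infty$ and $\EE\|z\|_\infty$ by $\sqrt{2\ln(2D)/n}\le0.01$. The vector $v$ vanishes on $W$. Jensen's inequality, Pinsker's inequality and \eqref{eq:corr} give $\EE\|v\|^2\le16\eta m$.

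By Markov's inequality, with probability at least $1-3\cdot0.08-256\eta-8\sqrt\eta>0$, we have
\[
\|\bar A\|_\infty,\ \|u\|_\infty,\ \|z\|_\infty\le\tfrac18,\qquad\|v\|^2\le\tfrac m{16},\qquad\|\bar A'_S-\omega\|_1\le\tfrac m4 .
\]
Fix such a pair $A,A'$. Let $F,F'$ be the corresponding objectives, and let $\hat x$ be the common output.

\smallskip\noindent\textbf{Step 3: contradiction.} For $A$ we have $w=0$. So $A$ is admissible, $F^*=0$, and $\eps\ge F(\hat x)\ge\frac38\alpha\|\hat x\|_1$.

For $A'$, let $w'=\cS_{1/2}(\bar A')$. A column outside $S$ can be in the support of $w'$ only if $|v_j|>\frac14$, and there are at most $m$ such columns. Also $\|w'\|_\infty\le\frac12\le3\beta$, so $A'$ is admissible. Since $\|w'\|_1\ge\frac m2-\frac m4$, Lemma~\ref{lem:inst}(i) gives $\min F'\le-8\eps$. However,
\[
F'(\hat x)\ge-\tfrac12\alpha\|\hat x\|_1\ge-\tfrac43\eps .
\]
Thus the protocol fails on $A'$, a contradiction. The two constructions for $n\ge C\ell$ use only $B\le N$ columns, so $d\ge N$ suffices for them. This completes the proof of Theorem~\ref{thm:lower}. \qed

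\subsection{Proof of Corollary~\ref{cor:main}}
Use exact gradients, $L=L_\infty$ and $K=\cO(M)$. Since $M\le N\le d$, we have $U=\cO(N)$, and all the logarithms are $\cO(\log(nd))$. With the rounded threshold, Algorithm~\ref{alg} is deterministic, and Theorem~\ref{thm:HT} bounds its cost by $\cO(nN\log(nd))$.

Theorem~\ref{thm:thin} gives the cost $\widetilde\cO(\sqrt nN)$ once messages beyond this budget are dropped. Proposition~\ref{prop:unb} with accuracy $\eps/8$, followed by Markov's inequality for the error and for the cost, gives $\widetilde\cO(\zeta^2R^2/\eps^2)$. For $q=1$, we have $\sqrt nN\le\zeta^2R^2/\eps^2$ exactly when $\eps\le\zeta^2/(nL_\infty)$. Theorem~\ref{thm:lower} supplies the matching lower bounds. \qed

\section{Auxiliary Results}
Besides the standard inequalities named in the proofs, we use the following facts.

\begin{lemma}[{\cite[Chapter~5]{beck}}]\label{lem:coco}
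Let $h:\R^d\to\R$ be convex and differentiable, with $\cB_h(y,x)\le\frac{L_\infty}2\|y-x\|_\infty^2$ for all $x,y$. Then $\|\nabla h(y)-\nabla h(x)\|_1^2\le2L_\infty\cB_h(y,x)$ for all $x,y$.
\end{lemma}

\begin{lemma}[{\cite[Chapter~5]{beck}}]\label{lem:lp}
For $\ell\ge2$, the function $h=\frac12\|\cdot\|_\ell^2$ is convex and differentiable, and $\cB_h(y,x)\le\frac{\ell-1}2\|y-x\|_\ell^2$. Let $\ell'=\ell/(\ell-1)$. For $w\ne0$, direct computation shows that the point $x_j=\operatorname{sign}(w_j)|w_j|^{\ell'-1}\|w\|_{\ell'}^{2-\ell'}$ satisfies $\nabla h(x)=w$, $\|x\|_\ell=\|w\|_{\ell'}$ and $\langle w,x\rangle=\|w\|_{\ell'}^2$. For $w=0$ the same holds with $x=0$.
\end{lemma}

\begin{lemma}[\cite{marton}]\label{lem:marton}
Every distribution $Q$ on $\{\pm1\}^m$ can be coupled with the uniform distribution $P$ so that the expected Hamming distance is at most $\sqrt{m\,\KL(Q\|P)/2}$.
\end{lemma}

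\end{document}
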